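# On the Sample Complexity of Learning Chvátal–Gomory Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sample integer programs are needed to learn good cutting planes. Consider a sequence of $r$ Chvátal–Gomory cuts for programs with $m$ rows, $n$ variables and total coefficient size $M$. The known upper bound on the pseudo-dimension is $O(mr^2\log(mrM))$, with no matching lower bound. We show that the true order is $\Theta(mr\log M+r^2\log(rn))$ once $M$ exceeds a fixed polynomial in $r$. With $n$ polynomial in $r$, every learner needs $\Omega(\varepsilon^{-2}mr\log M)$ samples, which is optimal when $r=O(m)$. The lower bounds use each multiplier as a memory that rounding reads, following a residue encoding from super-expressive network approximation. For rational data with denominators up to $Q$ and the full range of multipliers, the Chinese Remainder Theorem turns $\log M$ into $Q+\log M$, which can be exponential in the bit length of the entries.

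**Keywords:** Data-driven algorithm design, cutting planes, pseudo-dimension, sample complexity, Chinese Remainder Theorem

## 1 Introduction

### 1.1 Background and Our Result

Integer programming solvers depend on cutting planes, and the choice of cuts can change the search tree from a single node to exponentially many. This has motivated methods that learn cuts from past instances (Tang et al., 2020). The basic statistical question is how many instances guarantee that the learned cuts also work on new ones.

Balcan et al. (2021) gave the first guarantees for Chvátal–Gomory (CG) cuts (Gomory, 1958; Chvátal, 1973). Such a cut combines the available inequalities with nonnegative multipliers and rounds the result down. They bounded the pseudo-dimension of tree size by $O(m\log(mM))$ for one cut and by $O(mr^2\log(mrM))$ for $r$ cuts. To our knowledge, it has remained open whether the coefficient size $M$ matters at all, and what the correct dependence on $r$ is.

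Our starting point comes from approximation theory. Fan et al. (2026) use the Chinese Remainder Theorem (CRT) to store an arbitrary table in one integer $K$. A fixed network reads the table through $\lfloor K/p\rfloor$, so the magnitude of a number takes the place of network size. A CG cut performs the same operation when its multiplier is $K$ and the program contains the coefficient $1/p$. The multiplier is therefore a memory, and the program supplies the address.

We allow multipliers up to $U$ on the original rows. The setting of Balcan et al. (2021) has integer data and $U=1$. Under the size conditions in Theorems 1 and 2, we prove the following for both tree size and the remaining integrality gap.

- **Pseudo-dimension.** For $r$ cuts added in at least two waves, the pseudo-dimension is $\Theta(mr\log(UM)+r^2\log(rn))$. For one wave, the second term disappears. This improves the earlier upper bound by a factor $\Omega(\min\{m,r\})$ and supplies the matching lower bound.

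- **Sample complexity of arbitrary learners.** Every learner needs $\Omega(\varepsilon^{-2}mr\log(UM))$ samples. Empirical risk minimization attains this rate for one wave, and for any number of waves when $r=O(m)$. In particular, one cut needs $\Theta(\varepsilon^{-2}m\log M)$ samples on integer data and $\Theta(\varepsilon^{-2}m(Q+\log M))$ samples on data with denominators up to $Q$.

### 1.2 Related Work

**Learning cutting planes.** We use the statistical model of algorithm selection of Gupta and Roughgarden (2017). The bounds of Balcan et al. (2021) were extended to Gomory mixed-integer cuts (Balcan et al., 2022), to cut generating functions (Cheng and Basu, 2024), and to multipliers produced by neural networks (Cheng et al., 2024). The closest lower bounds are those of Khalife and Lodi (2025). They show that learning to cut inherits the VC dimension of the class that selects the cut. Those bounds reflect the selector and do not grow with $M$. Ours arise from rounding itself and hold when the multipliers are constants.

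**Storing tables in numbers.** Residue encoding goes back to Gödel (1931). We combine its use in Fan et al. (2026) with digit extraction (Bartlett et al., 1998). One modulus suffices for integer data, whereas many coprime moduli keep the denominators small when $U$ is large. Our $r^2\log r$ bound adapts the permutation device of Maass (1994), and our upper bound counts gate by gate, as in Bartlett et al. (2019).

**Polyhedral tools.** The view of iterated cuts as floor circuits is due to Blair and Jeroslow (1982). The hard distributions use a group problem in the sense of Gomory (1969), an argument modeled on the hiding sets of Kaibel and Weltge (2015), and duplicated variables as in Jeroslow (1974).

## 2 Preliminaries

Logarithms have base 2, and $\{t\}=t-\lfloor t\rfloor$. All implied constants are absolute, and $C_0$ is a sufficiently large absolute constant.

**Definition 1 (Programs).** The class $\mathcal I=\mathcal I(m,n,M,Q)$ consists of the programs
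$$\max\{c\cdot x:\ Ax\le b,\ x\ge0,\ x\text{ integral}\}$$
with $m$ rows and at most $n$ variables. The objective is real. The entries of $A$ and $b$ are rational with denominators at most $Q$, and their absolute values sum to at most $M$. Zero rows are allowed, and we assume $M\ge m+n$.

**Definition 2 (Plans).** A *plan* specifies $w$ waves of $k$ cuts, so there are $r=kw$ cuts in total. Each cut has a multiplier in $[0,U]$ for every original row and a multiplier in $[0,1]$ for every cut of an earlier wave. It is obtained by forming this combination and rounding all coefficients and the right side down. The case $k=1$ is a sequence of cuts. We assume
$$1\le U\le\operatorname{lcm}(1,\dots,Q).$$

Every cut is *valid*, meaning that all integer solutions satisfy it. The upper limit on $U$ is the least multiplier that clears all permitted denominators. For integer data it gives the usual range $[0,1]$.

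**Definition 3 (Scores).** A *score* is a $[0,1]$-valued function of a program and its cuts. We consider two in particular.

- The *gap score* is $(z_{\rm cut}-z_{\rm IP})/(z_{\rm LP}-z_{\rm IP})$. Here $z_{\rm IP}$ is the integer optimum, and $z_{\rm LP},z_{\rm cut}$ are the values of the relaxation before and after the cuts. The score is $0$ when this ratio is undefined.
- The *tree score* with integer cap $\kappa\ge2$ is $(\min\{\text{size},\kappa\}-1)/(\kappa-1)$. The size is that of the branch-and-bound tree after the cuts are added at the root. The solver branches on fractional variables by any fixed rule. It closes a node when its relaxation is infeasible, returns an integral optimum, or is no better than a known integer solution.

A plan *solves* a program if the relaxation with its cuts has a unique optimum and that optimum is integral. Both scores are then $0$. It *fails* if $z_{\rm cut}=z_{\rm LP}>z_{\rm IP}$. The gap score is then $1$ and the tree score is positive.

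**Definition 4 (Complexity measures).** The *pseudo-dimension* $\operatorname{Pdim}$ is the largest number of programs, each with a threshold, on which plans realize every pattern of scores above and not above the thresholds. Such programs are *shattered*. The *sample complexity* $\mathcal N(\varepsilon)$ is the least number of independent samples from which some learner, for every distribution on $\mathcal I$, returns with probability at least $3/4$ a plan whose expected score is within $\varepsilon$ of the best.

Empirical risk minimization gives $\mathcal N(\varepsilon)=O((\operatorname{Pdim}+1)/\varepsilon^2)$ (Li et al., 2001). Finally, a real number $\theta$ *encodes* the bit $\beta$ if
$$\{\theta\}\in[\beta/2,\ \beta/2+1/8).$$

## 3 Pseudo-Dimension of Chvátal–Gomory Cuts

Set
$$D:=mr\log(UM)+\mathbf 1[w\ge2]\;r^2\log(rn).$$

**Theorem 1 (Pseudo-dimension).** *For every score, $\operatorname{Pdim}=O(D+mr\log r)$. If $m\ge19$, $n\ge4$ and $M\ge(2r)^{C_0}$, then the gap score and the tree score both satisfy*
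$$\operatorname{Pdim}=\Theta(D).$$

### 3.1 Idea of the Construction in Theorem 1

*1. View a plan as a floor network.* A plan acts on each column $a$ of $(A,b)$ separately. The corresponding entry of cut $j$ is
$$z_j(a)=\Big\lfloor\lambda_j\cdot a+\sum_i\mu_{ji}z_i(a)\Big\rfloor,\tag{1}$$
where $i$ runs over the cuts of earlier waves.

*2. Store tables in the multipliers.* Each of the $mr$ multipliers on original rows stores $\Omega(\log(UM))$ bits in its residues. A further $\Omega(r^2)$ multipliers between cuts store $\Omega(\log(rn))$ bits each.

*3. Turn a bit into a score.* We use programs whose relaxation is a short piece of a cone. The addressed bit decides whether the cuts reduce this cone to the origin.

*4. Count remainders.* The values in (1) can grow exponentially with $r$. A change of coordinates with determinant $\pm1$ replaces them by the amounts rounded off, which lie in $[0,1)$. This gives the upper bound and explains why $\log M$ does not multiply $r^2$.

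### 3.2 Proof of Theorem 1

**Lemma 5 (Residue memory).** *Let $p_1,\dots,p_h$ be pairwise coprime positive integers with product $P$. Let $\mathcal A$ consist of the fractions $16^l/p_j$ with $0\le l<\lfloor\log_{16}p_j\rfloor$. For every $\beta:\mathcal A\to\{0,1\}$ there is an integer $0\le K<P$ such that $Ka$ encodes $\beta(a)$ for all $a\in\mathcal A$.*

*Proof.* The fractions are distinct, since each has a reduced denominator greater than $1$ that divides its modulus. Put
$$\theta_j=\tfrac12\sum_l\beta(16^l/p_j)\,16^{-l}.$$
Modulo $1$, the number $16^l\theta_j$ equals $\beta(16^l/p_j)/2$ plus a tail in $[0,1/30]$. By the CRT, choose $0\le K<P$ with $K\equiv\lceil p_j\theta_j\rceil\pmod{p_j}$ for all $j$. Modulo $1$, the number $16^lK/p_j$ equals $16^l\theta_j$ plus an error in $[0,16^l/p_j)\subseteq[0,1/16)$. Finally, $1/30+1/16<1/8$. ∎

**Lemma 6 (Capacity of one multiplier).** *If $M\ge256$, there is a set $\mathcal A\subset(0,\sqrt M]$ of at least $\log(UM)/71$ rationals with denominators at most $Q$ and the following property. For every $\beta:\mathcal A\to\{0,1\}$ there is $u\in[0,U]$ such that $ua$ encodes $\beta(a)$ for all $a\in\mathcal A$.*

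*Proof.* We give two sets and take the larger.

First, apply Lemma 5 with the single modulus $P=16^{L_1}$, where $L_1=\lfloor(\log M)/8\rfloor\ge1$. Multiply the fractions by $P$ and take $u=K/P$. This gives $L_1\ge(\log M)/16$ integer addresses below $\sqrt M$.

Second, let $Q'\le Q$ be maximal with $P:=\operatorname{lcm}(1,\dots,Q')\le U$. Either $P=U$, or $U<(Q'+1)P\le2P^2$. Apply Lemma 5 to the maximal prime powers dividing $P$, and take $u=K$. These moduli are at most $Q$. Those below $16$ have product less than $2^{19}$, and every other modulus $p$ gives at least $(\log p)/8$ addresses. Their total number is
$$L_2\ge(\log P-19)/8\ge(\log U-39)/16.$$
For $L=\max\{L_1,L_2\}\ge1$ we obtain $\log(UM)\le32L+39\le71L$. ∎

**Lemma 7 (Number of outcomes).** *Put $R=mr$ if $w=1$ and $R=r(m+r)$ otherwise. On any $N$ programs in $\mathcal I$, plans produce at most $(UM)^{mr}(15r^2nN)^R$ different arrays of cuts.*

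*Proof.* Multiply the original columns by $U$, so that all multipliers lie in $[0,1]$. There are at most $2nN$ columns, including right sides, and each satisfies $\|a\|_1\le UM$.

Fix an attainable array of the cuts preceding cut $j$. Suppose that cut $j$ may use the first $p\le r-1$ of them. Put $d=m+p$ and $Y(a)=(a,z_1(a),\dots,z_p(a))$. We must count the arrays $(\lfloor u\cdot Y(a)\rfloor)_a$ with $u\in[0,1]^d$.

Choose one plan that attains the fixed array. Let $f_i(a)\in[0,1)$ be the amount that it rounds off when computing $z_i(a)$. By (1),
$$(a,f_1(a),\dots,f_p(a))=BY(a)$$
for a triangular matrix $B$ independent of $a$. Its diagonal entries are $\pm1$, all entries have absolute value at most $1$, and each column has at most $r$ nonzero entries. Writing $u=B^\top v$ gives $u\cdot Y(a)=v\cdot(a,f(a))$.

Tile the $v$-space by boxes with side $1/(UM)$ in the first $m$ coordinates and side $1/r$ in the others. If a box meets $B^{-\top}[0,1]^d$, then $B^\top$ maps it into $[-r,r+1]^d$. Since $|\det B|=1$, there are at most $(2r+1)^d(UM)^mr^p$ such boxes.

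On one box, $v\cdot(a,f(a))$ varies by less than $2$. Its floor is therefore determined by two affine comparisons. Any $J$ affine comparisons on $\mathbb R^d$ have at most $\sum_{i\le d}\binom Ji\le(J+1)^d$ joint outcomes, and here $J\le4nN$. Thus cut $j$ has at most $(UM)^m(15r^2nN)^d$ outcomes. Multiplying over $j$ proves the claim. ∎

*Proof of Theorem 1.*

**Upper bound.** If $N$ programs are shattered, Lemma 7 gives
$$N\le mr\log(UM)+R\log(15r^2nN).$$
Since $R\log N\le R\log(2R)+N/2$, it follows that
$$N=O\big(mr\log(UM)+R\log(2mnr)\big).$$
Now use $m,n\le M$ and $r^2\log m\le r^2\log r+mr$. This gives $N=O(D+mr\log r)$, which is $O(D)$ when $M\ge r$.

**A common frame for the lower bounds.** Give each variable $x_j$ an integer feature vector
$$\xi_j=(1,\ \omega,\ \omega\tau,\ \omega\tau^2,\ \eta,\ s,\ s^2),\qquad\omega\in\{\pm1\}.$$
The parameters $\omega,\tau,\eta$ may depend on the variable, while $s$ depends only on the program. With $\Lambda=4r^2$, include the fourteen rows
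$$\pm\Lambda\sum_j\xi_{j,i}x_j\le1,\qquad i=1,\dots,7.$$
Add the row $\Gamma\sum_jx_j\le1$, where $\Gamma\ge4$ is the largest absolute coefficient in those rows. It implies all fourteen, and it makes $0$ the only integer solution.

All other rows have right side $0$ and define a nontrivial cone in the nonnegative orthant. Three are reserved as *cone rows*, and the other $m-18$ are *memory rows*. The objective is $\sum_jx_j$. Unspecified rows and multipliers are zero.

Suppose that $\|\alpha\|_1<\Lambda$. By placing multiplier $|\alpha_i|/\Lambda$ on feature row $i$ of the appropriate sign, a cut adds $\alpha\cdot\xi_j$ to the coefficient of $x_j$ before rounding. It adds less than $1$ to the right side. Every linear form below has $\|\alpha\|_1\le r^2+r+1<\Lambda$, so every cut has right side $0$.

Consequently, the plan solves the program if the cuts reduce the cone to $\{0\}$. Otherwise the relaxation keeps the value $1/\Gamma$, and the plan fails. It suffices to realize all patterns of solving and failing.

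**Construction I: the term $mr\log(UM)$.** Index programs by $(s,i,a)$, where $0\le s<r$, $i$ is a memory row, and $a$ belongs to the set $\mathcal A$ of Lemma 6. Use two variables with $\omega=1$, $\tau=0$, and $\eta=2,3$ respectively. The cone rows impose $x_1=x_2$, and memory row $i$ is $a(x_1-x_2)\le0$.

Given a table $\beta(s,i,a)$, choose $u_{j,i}$ so that $u_{j,i}a$ encodes $\beta(j,i,a)$ for every $a$. Cut $j\in\{0,\dots,r-1\}$ uses these multipliers on the memory rows, together with the form $\eta/4-(s-j)^2$. With $\theta=u_{j,i}a$, its two coefficients sum to
$$\lfloor\theta+\tfrac12\rfloor+\lfloor-\theta+\tfrac34\rfloor-2(s-j)^2=\beta(j,i,a)-2(s-j)^2.$$
The cut removes the ray $x_1=x_2>0$ exactly when this sum is positive. Hence the program is solved exactly when $\beta(s,i,a)=1$. We have shattered $(m-18)r|\mathcal A|$ programs.

**An addressing layer.** Construction I proves the lower bound if $w=1$ or $r<12$. Otherwise choose a power of two $S$ with $r/12<S\le r/6$. Place $2S$ *address cuts* in the first $\lfloor w/2\rfloor$ waves and $S$ *output cuts* in the remaining waves.

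From now on, $0\le\tau<2S$. Address cut $g\in\{0,\dots,2S-1\}$ has coefficient
$$\left\lfloor\omega\,\frac{1/2-(\tau-g)^2}{4S^2}\right\rfloor=\omega\,\mathbf 1[\tau=g]-\frac{1+\omega}2.$$
This is never positive, so address cuts remove no point.

Output cut $j\in\{0,\dots,S-1\}$ puts multipliers $\mu_j(g)\in[0,1]$ on the address cuts and adds the form $\frac{1+\omega}2\sum_g\mu_j(g)$. Before rounding, its coefficient is then $\omega\mu_j(\tau)$, plus any further form that we choose.

**Construction II: the term $r^2\log r$.** Index programs by $(t,y,l)$, where $0\le t,y<S$ and $0\le l<\log S$. Use three variables, tied by $x_1\le x_2\le x_3\le x_1$. Set $s=0$ and
$$(\omega,\tau,\eta)=(1,t,y),\quad(-1,t,-y),\quad(1,S+l,0).$$
Choose any permutations $\pi_0,\dots,\pi_{S-1}$ of $\{0,\dots,S-1\}$. Put $\mu_j(t)=\pi_t^{-1}(j)/S$ and $\mu_j(S+l)=\operatorname{bit}_l(j)$, the $l$-th binary digit of $j$. Add the form $-\eta/S$.

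The coefficients of output cut $j$ sum to
$$\operatorname{bit}_l(j)-\mathbf 1[j\ne\pi_t(y)].$$
Thus the program is solved exactly when $\operatorname{bit}_l(\pi_t(y))=1$. On these $N=S^2\log S$ programs we obtain $(S!)^S\ge2^{N/2}$ patterns. Since $\sum_{i\le N/10}\binom Ni\le2^{0.47N}$, the Sauer–Shelah lemma gives a shattered subset of size greater than $N/10$.

**Construction III: the term $r^2\log n$.** Let $\nu$ be the largest power of two not exceeding $\max\{2,n^{1/4}\}$. Index programs by $(t,s,l)$, where $0\le t,s<S$ and $0\le l<\log\nu$.

For $0\le i<\nu$, use a variable $x_i$ with $(\omega,\tau,\eta)=(-1,t,i)$ and a variable $y_i$ with $(\omega,\tau,\eta)=(1,t,-i)$. The cone rows are
$$\sum_ix_i\le\sum_iy_i,\qquad\sum_i\big(2i+1+\operatorname{bit}_l(i)\big)y_i\le\sum_i(2i+1)x_i.$$
The cone is nontrivial, since it contains the point with $x_{\nu-1}=y_0=1$ and all other coordinates zero.

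Given any table $\theta(t,j)\in\{0,\dots,\nu-1\}$, put $\mu_j(t)=\theta(t,j)/\nu$ and add the form $(\eta+\nu-1)/\nu-(s-j)^2$. Output cuts with $j\ne s$ have no positive coefficient. With $\theta=\theta(t,s)$, cut $s$ is
$$\sum_{i>\theta}x_i+\sum_{i<\theta}y_i\le0.$$
The weights in the second cone row increase with $i$. Every remaining point therefore satisfies
$$\big(2\theta+1+\operatorname{bit}_l(\theta)\big)\sum_iy_i\le(2\theta+1)\sum_ix_i\le(2\theta+1)\sum_iy_i.$$
If $\operatorname{bit}_l(\theta)=1$, only the origin remains. Otherwise the ray $x_\theta=y_\theta>0$ survives. Hence all $S^2\log\nu$ programs are shattered.

**Size of the programs.** Table 1 records the resources used. Since $n\le M$ and $M\ge(2r)^{C_0}$, all programs belong to $\mathcal I$. The largest of the three shattered sets has size $\Omega(D)$. ∎

| Construction | Variables | Total coefficient size | Programs shattered |
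|---|---|---|---|
| I | $2$ | $O(r^4+\sqrt M)$ | $\Omega(mr\log(UM))$ |
| II | $3$ | $O(r^4)$ | $\Omega(r^2\log r)$ |
| III | $2\nu\le n$ | $O(r^4\sqrt n)$ | $\Omega(r^2\log n)$ |

*Table 1: Resources used by the three constructions.*

## 4 Sample Complexity of Arbitrary Learners

Shattering alone does not make learning hard. One plan solves every program in each shattered set above, and a learner could return that plan without seeing data. We now construct programs that compete for the available cuts.

**Theorem 2 (Sample complexity).** *Consider the tree score with cap $\kappa$, or the gap score with the convention $\kappa=1$. Let $m\ge7$, $n\ge11\kappa r^2$, $M\ge(2\kappa r)^{C_0}$ and $0<\varepsilon\le1/32$. Then*
$$\Omega\!\left(\frac{mr\log(UM)}{\varepsilon^2}\right)\le\mathcal N(\varepsilon)\le O\!\left(\frac D{\varepsilon^2}\right).$$
*The bounds match if $w=1$ or $r=O(m)$. If $k=1$ and $m\ge C_0\log(2r)$, then also $\mathcal N(\varepsilon)=\Omega(r^2/\varepsilon)$.*

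The proof uses two lemmas. Lemma 8 constructs $2r$ fractional optima, no two of which can be removed by one cut. Lemma 9 converts this conflict into a statistical lower bound.

**Lemma 8 (Competing optima).** *For every $r$ there are three equations $E_1,E_2,E_3$ in at most $11r^2$ nonnegative integer variables. Their coefficients and right sides are integers in $[0,9r]$, and those of $E_3$ are at most $4$. For each $(s,\beta)\in\{0,\dots,r-1\}\times\{0,1\}$ there are an objective $c_{s,\beta}$ and a point $x^{s,\beta}$ with the following properties.*

1. *For $c_{s,\beta}$, the point $x^{s,\beta}$ is optimal in the relaxation and strictly better than every integer solution.*
2. *Every valid inequality is violated by at most one of the $2r$ points $x^{s,\beta}$.*
3. *There are $\lambda_s,\lambda_s'\in[0,1]$ such that, whenever $\theta$ encodes $\beta$, the cut with multipliers $(\lambda_s,\lambda_s',\theta)$ solves the program with objective $c_{s,\beta}$.*
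4. *One variable $x_*$ vanishes at every $x^{s,\beta}$, and the optimum in part 3 is the unit vector of this variable.*

Lemma 8 is proved in Section 5.

To *clone* one of these programs, replace each variable other than $x_*$ by $\kappa$ copies with the same column and objective coefficient. Cuts give equal coefficients to copies. By part 4, a solved program remains solved.

If $x^{s,\beta}$ survives the cuts, the cloned program with objective $c_{s,\beta}$ has score $1$. For the gap score this follows from part 1. For the tree score, follow the downward branch at every node. After fewer than $\kappa$ branchings, every cloned variable has an unbranched copy. Placing $x^{s,\beta}$ on these copies gives a feasible point better than the integer optimum. The node cannot be closed, so the tree has at least $\kappa$ nodes.

**Lemma 9 (From tables to samples).** *Let $\varepsilon\le1/32$, and let $r'\le r$ satisfy $r-r'\le2\varepsilon r'$. Let $\mathcal T$ be a finite family of inequality systems, each equivalent to $E_1,E_2,E_3$, whose cloned programs belong to $\mathcal I$. Suppose that for every table $\beta:\mathcal T\times\{0,\dots,r'-1\}\to\{0,1\}$, one plan solves system $t$ with objective $c_{s,\beta(t,s)}$ for all $(t,s)$. Then*
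$$\mathcal N(\varepsilon)\ge\frac{|\mathcal T|\,r'}{6144\,\varepsilon^2}.$$

*Proof.* We use Assouad's method. Put $N=|\mathcal T|r'$ and $\gamma=16\varepsilon\le1/2$. Draw the table uniformly. To draw a program, choose $e=(t,s)$ uniformly, and choose a bit equal to $\beta(e)$ with probability $(1+\gamma)/2$. Return the clone of system $t$ with the objective indexed by $s$ and this bit. By assumption, some plan has expected score at most $(1-\gamma)/2$.

Consider any plan. Its cuts do not depend on the objective. By Lemma 8(2), it removes at most $r$ of the distinguished points in each system. Define $\sigma_e=2\beta(e)-1$ and
$$y_e=\mathbf 1[x^{s,1}\text{ is removed in }t]-\mathbf 1[x^{s,0}\text{ is removed in }t],\qquad Z=\frac1N\sum_e\sigma_ey_e.$$
A surviving point gives score $1$. The expected score is therefore at least $1-r/(2r')-\gamma Z/2$. Its excess over the best plan is at least
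$$\frac\gamma2(1-Z)-\frac{r-r'}{2r'}\ge8\varepsilon(1-Z)-\varepsilon.\tag{2}$$

Now let the plan be learned from at most $N/(24\gamma^2)$ samples. Flipping one table entry changes the law of one sample by Kullback–Leibler divergence
$$\frac\gamma N\ln\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}N.$$
By Pinsker's inequality, the two laws of the whole sample have total variation distance at most $1/4$. Since $|y_e|\le1$, we obtain $\mathbb E[\sigma_ey_e]\le1/4$, and hence $\mathbb EZ\le1/4$.

Markov's inequality for $Z+1$ gives $\Pr(Z\ge3/4)\le5/7$. By (2), the excess is greater than $\varepsilon$ with probability at least $2/7>1/4$. The same holds for at least one fixed table. ∎

*Proof of Theorem 2.*

**Upper bound.** Apply the upper bound of Theorem 1 and empirical risk minimization. If $r=O(m)$, then $r^2\log(rn)=O(mr\log M)$, because $r,n\le M$.

**Tables in the original rows.** Write the three equations as six inequalities. Take $\mathcal A$ from Lemma 6. For each of the other $m-6$ rows $i$ and each $a\in\mathcal A$, form the system $t=(i,a)$ whose row $i$ is $aE_3$, read as an inequality. Its remaining rows are zero. The cloned system has total coefficient size $O(\kappa r^3\sqrt M)$, which is at most $M$.

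Given a table, let cut $s$ use $\lambda_s,\lambda_s'$ on $E_1,E_2$. On row $i$, let it use a multiplier $u_{s,i}$ such that $u_{s,i}a$ encodes $\beta((i,a),s)$ for all $a$. By Lemma 8(3), this cut solves the required programs. The other cuts are valid and so preserve the integral optimum. Lemma 9 applies with $r'=r$ and $|\mathcal T|=\Omega(m\log(UM))$.

**Tables between cuts.** Let $k=1$. If $\varepsilon r<1$, the first lower bound already gives $\Omega(r^2/\varepsilon)$. Otherwise set $T=\lfloor\varepsilon r\rfloor$ and $r'=r-T$.

By Hoeffding's inequality and a union bound, there are vectors $a^1,\dots,a^T\in\{\pm1\}^d$ with $d=O(\log(2r))$ and $|a^g\cdot a^t|\le d/10$ for $g\ne t$. System $t$ contains the six original inequalities and the $2d$ rows $\pm a^t_iE_3$. Its clone belongs to $\mathcal I$.

For $g\le T$, cut $g$ puts multiplier $1/d$ on the row of sign $a^g_i$ for every $i$, and multiplier $1/10$ on $E_3$. Before rounding, it equals
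$$\big(a^g\cdot a^t/d+1/10\big)E_3.$$
The factor is $11/10$ if $g=t$ and lies in $[0,1/5]$ otherwise. Since the entries of $E_3$ are integers in $[0,4]$, the rounded cut is $E_3$ if $g=t$ and $0\le0$ otherwise.

Index the remaining cuts by $0\le s<r'$. Cut $s$ uses $\lambda_s,\lambda_s'$ on $E_1,E_2$ and $\beta(g,s)/2$ on each earlier cut $g\le T$. In system $t$, its multiplier on $E_3$ is thus $\beta(t,s)/2$. Lemma 9 gives
$$\mathcal N(\varepsilon)=\Omega(Tr'/\varepsilon^2)=\Omega(r^2/\varepsilon).\qquad∎$$

**Corollary 10.**

1. *Under the conditions of Theorem 2, one cut with the full range $U=\operatorname{lcm}(1,\dots,Q)$ has sample complexity $\Theta(m(Q+\log M)/\varepsilon^2)$.*
2. *The lower bound $\Omega(mr\log(UM)/\varepsilon^2)$ also holds for $r$ Gomory mixed-integer cuts on programs in equality form.*
3. *Suppose that a one-hidden-layer ReLU network with $W$ parameters reads an integer program with $m=19$ and $n=2$, and outputs the multipliers of one cut, clipped to $[0,1]$. For $W$ and $M$ above an absolute constant, both scores have pseudo-dimension $\Omega(W\log M)$.*

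*Proof.* Part 1 follows from Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,Q)=\Theta(Q)$ for $Q\ge2$.

For part 2, let $f_j,f_0$ be the fractional parts in a combination of the equations. On the equations, the CG cut is equivalent to $\sum_jf_jx_j\ge f_0$. The mixed-integer cut is
$$\sum_j\min\Big\{f_j,\ \frac{f_0(1-f_j)}{1-f_0}\Big\}x_j\ge f_0.$$
It implies the CG cut, is valid, ignores the objective, and treats copies equally. The proof of the first lower bound therefore applies unchanged.

For part 3, take Construction I with $r=1$ and multiply each objective by a tag $t\in\{1,\dots,T\}$. This does not affect solving or failing. The $T$ units $\max\{0,t-j\}$, $0\le j<T$, can assign an arbitrary memory multiplier to each tag. Output biases supply the other multipliers. The input and output dimensions are constant, so we may take $T=\Theta(W)$, and $\Omega(T\log M)$ programs are shattered. ∎

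Parts 2 and 3 show that the logarithmic dependence on coefficient size in Balcan et al. (2022) and Cheng et al. (2024) cannot be removed.

## 5 Proof of Lemma 8

### 5.1 Proof Idea of Lemma 8

*1. Pose a problem in a finite group.* An integer solution writes a fixed element $b$ as a sum of group elements.

*2. Let each objective prefer a subgroup.* The objective charges nothing for the kernel of a character that is nonzero at $b$. A fractional solution can stay inside this kernel, but an integer solution cannot. The character gives the cut that proves this.

*3. Make the subgroups compete.* Any two of the kernels together generate $b$. The midpoint of the corresponding fractional solutions is then an average of integer solutions.

### 5.2 Proof of Lemma 8

Let $q$ be the least power of two with $q\ge\max\{2,r\}$, so $q\le2r$. Put $G=\mathbb Z_q\times\mathbb Z_q\times\mathbb Z_2$, and identify its elements with their least nonnegative representatives. Set $b=(9q/2,\,4q,\,4)$.

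The variables are $x_v$ for $v\in G\setminus\{0\}$, together with $y_1,y_2,y_3$ and $x_*$. The equations $E_1,E_2,E_3$ are the coordinates of
$$\sum_vx_v\,v+(qy_1,\ qy_2,\ 2y_3)+x_*b=b.\tag{3}$$
There are $2q^2+3\le11r^2$ variables, and the entries satisfy the stated bounds.

For each $(s,\beta)$ define
$$\varphi(v)=\Big\{\frac{v_1+sv_2}q+\frac{\beta v_3}2\Big\}.$$
This is a homomorphism from $G$ to $\mathbb R/\mathbb Z$, represented in $[0,1)$, and $\varphi(b)=1/2$. Let $H$ be its kernel. The objective $c_{s,\beta}$ is the negative of the cost
$$x_*+2\sum_{v\notin H}x_v.\tag{4}$$
At $x^{s,\beta}$, set $x_v=4/|H|$ for $v\in H\setminus\{0\}$, set the other $x$-variables to zero, and determine $y$ from (3). Then $y\ge0$, because $4v\le b$ coordinatewise for every $v\in G$.

**Optimality.** The point $x^{s,\beta}$ has cost $0$, the least possible. An integer solution of cost $0$ would imply $b\in H$, which is false. So every integer solution costs at least $1$, and the unit vector of $x_*$ attains this cost. This proves part 1.

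**Competition.** Let $\varphi'$ and $H'$ belong to a different pair $(s',\beta')$. Every choice of $(v_2,v_3)$ extends to an element $v\in H$, and for this element
$$\varphi'(v)\equiv\frac{(s'-s)v_2}q+\frac{(\beta'-\beta)v_3}2\pmod1.$$
Thus $\varphi'(H)$ is a nontrivial subgroup of $\mathbb R/\mathbb Z$ whose order is a power of two. It therefore contains $1/2$. Choose $h\in H$ with $\varphi'(h)=1/2$. Then $h'=b-h$ belongs to $H'$.

For any $g\in H$ and $g'\in H'$, the four elements
$$g,\quad h-g,\quad g',\quad h'-g'$$
sum to $b$ in $G$. Their representatives sum to a vector that is at most $b$ coordinatewise. Counting the occurrences of each nonzero element therefore gives an integer solution of (3) with $x_*=0$.

Average these solutions over uniform $g$ and $g'$. The first two elements are uniform on $H$, and the last two are uniform on $H'$. Since $y$ is an affine function of the $x$-variables, the average is $\frac12(x^{s,\beta}+x^{s',\beta'})$. Every valid inequality holds at this midpoint, so it cannot be violated at both endpoints. This proves part 2.

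**The solving cut.** Take $\lambda_s=1/q$ and $\lambda_s'=s/q$. Write $\{\theta\}=\beta/2+\delta$ with $0\le\delta<1/8$. For a column $v$ of (3), put
$$\psi(v)=\{(v_1+sv_2)/q+\theta v_3\}.$$
On the equations, the CG cut says that the sum of all variables, each weighted by $\psi$ of its column, is at least $\psi(b)$. We have
$$\psi(b)=\tfrac12+4\delta,\qquad\psi(v)\le\varphi(v)+\delta v_3.$$
The character $\varphi$ vanishes on the columns of $y_1,y_2,y_3$. Subtracting $\delta E_3$, we find that the cut implies
$$x_*+2\sum_v\varphi(v)x_v\ge1.$$
Since $\varphi<1$, the cost (4) is now at least $1$. Equality requires $x_v=0$ outside $H$ and $x_*=1$. All columns of (3) are nonnegative and nonzero, so every other variable then vanishes. The unit vector of $x_*$ is the unique optimum, which proves parts 3 and 4. ∎

## 6 Conclusion

Rounding lets a cut read a table stored in its multipliers, much as a floor unit does in a super-expressive network. This observation, together with a count in terms of remainders, determines the pseudo-dimension of Chvátal–Gomory cuts up to a constant factor. It also determines the optimal sample complexity for one wave, and for any number of waves when $r=O(m)$.

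Two limitations remain. When a sequence contains far more cuts than there are rows, our bounds on the quadratic part of the sample complexity are $\Omega(r^2/\varepsilon)$ and $O(r^2\log(rn)/\varepsilon^2)$, and we do not close this gap. In addition, the lower bounds use worst-case distributions in a model without presolve. They do not rule out faster learning on structured families of programs.
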